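# Sensitivity of Monotone Submodular Maximization when k = Ω(n): A Jump from O(1) to Θ(√k) at Ratio 2 − √2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the output of an algorithm for monotone submodular maximization with cardinality constraint $k$ must change when one of the $n$ input elements is deleted. For curvature at most $c\in(0,1]$, we prove that every randomized algorithm whose ratio exceeds $1-(\sqrt2-1)c$ by a constant has sensitivity $\Omega(\sqrt k)$. This holds regardless of running time, and already when $n\le Ck$ for a sufficiently large constant $C$. When $n=O(k)$, both the ratio and the exponent are best possible: every smaller fixed ratio is attainable with sensitivity $O(1)$, and every fixed ratio below $1-c/\mathrm e$ with sensitivity $O(\sqrt k)$. The algorithms are given $c$ and are not claimed to be efficient.

## 1 Introduction

Choosing $k$ of $n$ elements to maximize a monotone submodular function is a basic model for summarization, recommendation and placement. When the chosen set is expensive to replace, it should also survive small changes to the input. McMeel and Yoshida [12] measured this by *sensitivity*, the expected number of output elements that change when one input element is deleted.

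Every algorithm has sensitivity at most $2k$. McMeel and Yoshida showed that the greedy algorithms, and broad classes of sequential and distributed algorithms, have sensitivity $\Omega(k)$ even at small curvature. Their positive result concerns the regime $k=\Omega(n)$. There, proportional greedy has a constant ratio and sensitivity $O(1+ck)$ at curvature $c$, which is still linear for fixed $c>0$. We ask how far this can be improved by *any* algorithm.

### 1.1 Our Contributions

Fix a curvature bound $c\in(0,1]$ and a ratio $\alpha$, and consider inputs with $n\le Ck$. We determine the optimal sensitivity up to constant factors in two adjacent ranges.

| Ratio | Optimal sensitivity | Condition on the constant $C$ |
|---|---|---|
| $\alpha<1-(\sqrt2-1)c$ | $O(1)$ | none |
| $1-(\sqrt2-1)c<\alpha<1-c/\mathrm e$ | $\Theta(\sqrt k)$ | $C$ large enough in terms of $\alpha,c$ |

The hidden constants depend on $\alpha$, $c$ and $C$. For general functions ($c=1$), the second range runs from $2-\sqrt2\approx0.586$ to $1-1/\mathrm e\approx0.632$.

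Our main result is the lower bound (Theorem 4.1). It places no restriction on queries or time, and so it also applies to algorithms for arbitrary $n$. The upper bounds (Theorem 5.1) show that it cannot be improved when $n=O(k)$.

The hard function has exponentially many *peaks*, which are unusually valuable sets of about $k$ elements. The input is a random subset $X$ of a fixed universe, and the part of any peak that is present lies almost entirely in a set $I(X)$. Adding one heavy element forces the algorithm to select from $I(X)$, so a stable algorithm must do so without that element as well. Membership in $I(X)$ is decided by fluctuations of order $\sqrt k$ in signed sums over $X$. Following these fluctuations costs $\Omega(\sqrt k)$ changes per deletion.

### 1.2 Related Work

Varma and Yoshida [14] introduced average sensitivity for graph algorithms. Polynomial sensitivity lower bounds against all algorithms are known for constraint satisfaction [7] and set cover [6]. Yoshida and Zhang [16] proved an $\Omega(k)$ bound for $(1-\varepsilon)$-approximate maximum coverage when a point of the covered universe is deleted.

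The closest work is on *consistent* maximization, where elements arrive online and each arrival may change the solution only slightly. Dütting et al. [4] showed that the optimal ratio with unlimited computation is $2/3$. Fu, Zhang and Tao [8] showed that beating $1-(\sqrt2-1)c$ requires exponentially many queries or linearly many changes, and that this ratio can be approached efficiently. A consistent solution may depend on the history of arrivals, so these algorithms give no sensitivity bound. The lower bounds just listed do not apply to unrestricted algorithms for our problem at ratios below $1-1/\mathrm e$.

We borrow several tools:

- The function of Section 3 with a *single* hidden set is essentially that of [8], which builds on [9] and [15]. The gradient certificate in Appendix B is also from [8].
- Dobzinski and Vondrák [3] built submodular functions with many peaks, where each point is near at most one peak. We need many active peaks at once, with no loss in the gap.
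- Our algorithms use continuous greedy [1], the treatment of a modular part from [5, 13], convolution with a modular function [11], online gradient ascent [17], and the Lipschitz preprocessing of Cummings and Durfee [2]. Regularization has been used to obtain stability in, for example, [10].

### 1.3 Organization

Section 2 fixes notation. Section 3 treats an idealized function with disjoint peaks, and Section 4 proves the lower bound. Section 5 gives the upper bounds, and Section 6 concludes. Deferred proofs are in the appendices.

## 2 Preliminaries

### 2.1 Submodular Functions

Input functions are monotone and submodular with $f(\emptyset)=0$. We write $f(A\mid S)=f(A\cup S)-f(S)$, and $\mathrm{OPT}$ for the maximum of $f$ on sets of size at most $k$. For a nonnegative vector $x$, let $x(S)=\sum_{e\in S}x_e$, and let $|x|$ be the sum of all its entries.

A function has *curvature at most $c$* if $f(e\mid S)\ge(1-c)f(e)$ whenever $e\notin S$. Let $\mathcal C(c,N)$ be the class of such functions on at most $N$ elements. This class is closed under deleting an element.

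Following [4, 8], a monotone submodular function $v$, possibly with $v(\emptyset)>0$, is a *future* of $u$ if $v\ge u$ and $v(e\mid S)\le u(e\mid S)$ for all $e$ and $S$.

### 2.2 Sensitivity

The earth mover's distance $d_{\mathrm{EM}}$ between two random sets is the minimum of $\mathbf E|S\triangle S'|$ over all couplings. It is at least $\sum_j|\Pr[j\in S]-\Pr[j\in S']|$.

An algorithm $\mathcal A$ is an *$\alpha$-approximation* on a class if it returns at most $k$ elements and $\mathbf Ef(\mathcal A(f))\ge\alpha\,\mathrm{OPT}$ for every $f$ in the class. Its *sensitivity* is the supremum of $d_{\mathrm{EM}}(\mathcal A(f),\mathcal A(f^{\setminus e}))$ over $f$ in the class and elements $e$, where $f^{\setminus e}$ is $f$ with $e$ deleted.

## 3 Disjoint Peaks: A Warm-up

We first describe the hard function in a continuous model where peaks are disjoint and each element has mass $1/k$. Let $a=1-1/\sqrt2$ and define

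$$
q(\xi)=\begin{cases}a(1+\sqrt2-\xi)&\xi\le\sqrt2,\\ a\exp(\sqrt2-\xi)&\xi\ge\sqrt2,\end{cases}\qquad W(\xi)=\frac a2(\sqrt2-\xi)_+^2,\qquad p=-q'.
$$

The functions $q$, $p$ and $q-p=-W'$ are nonnegative and nonincreasing, and $q(\xi)\exp(\xi)$ is nondecreasing. Also $q(0)=1-a$, $W(0)=a$ and $q(1)=\sqrt2-1$.

Fix $\delta\in(0,1/8]$. Let $y=(y_F)$ be a finite vector of peak masses in $[0,1+\delta)$. Put $\theta_F=(y_F-\delta)_+$ and $B(\theta)=-\ln(1-\theta)-\theta$. We merge all peaks into one number $\eta\in[0,1)$, defined by

$$B(\eta)=\sum_FB(\theta_F).$$

Since $B$ is increasing and convex with $B(0)=0$, we have $\max_F\theta_F\le\eta\le\sum_F\theta_F$. Define

$$
\phi_0(t,y)=1-(1-\eta)q(t-\eta)-W(t-\eta),\qquad \phi_1(x,t',y)=1-q(x)\exp(-t'-B(\eta)).
$$

The function $\phi_0$ is the value without the heavy element, and $t$ is the total selected mass. The function $\phi_1$ is the value with it, and $x$ and $t'$ are the masses selected outside and inside a set containing the peaks. With the heavy element, a full peak has value nearly $1$, while unit mass outside has value $1-q(1)=2-\sqrt2$.

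A *generic move* increases $t$ (for $\phi_0$) or $t'$ (for $\phi_1$). An *$F$-move* also increases $y_F$ by the same amount. An *outside move*, for $\phi_1$, increases $x$. The *rate* of a move is the corresponding directional derivative.

**Lemma 3.1.** *Both functions are continuously differentiable, nondecreasing in each $y_F$, and independent of $y_F$ while $y_F\le\delta$. Moreover:*

1. *Every rate is nonnegative, locally Lipschitz, and nonincreasing under every move.*
2. *If $t'\ge\eta$ and $t=x+t'$, then $\phi_1\ge\phi_0$, and the generic rate and $F$-rates of $\phi_1$ are at most those of $\phi_0$. The outside rate of $\phi_1$ is at most its generic rate.*

*Proof.* Let $\xi=t-\eta$ and $\kappa_F=(1-\eta)/(1-\theta_F)\le1$. For $\eta>0$ we have $\partial\eta/\partial y_F=B'(\theta_F)/B'(\eta)\in[0,1]$. So $\eta$ is Lipschitz, and no move decreases $\eta$ or $\xi$. At fixed $t$, we have $\partial\phi_0/\partial\eta=\eta p(\xi)\ge0$. This vanishes at $\eta=0$, which gives differentiability there.

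The $F$-rates of $\phi_0$ and $\phi_1$ are respectively

$$
(q-p)(\xi)+p(\xi)\kappa_F\qquad\text{and}\qquad\frac{q(x)\exp(-t'-B(\eta))}{1-\theta_F}.\tag{1}
$$

The generic rates are obtained by putting $0$ in place of $\theta_F$. The outside rate is $p(x)\exp(-t'-B(\eta))$. All rates are nonnegative and locally Lipschitz. The generic and outside rates never increase under a move, and the $F$-rates do not increase under a move that keeps $\theta_F$ fixed.

Consider an $F$-move with $y_F\ge\delta$. Since $1+B'(\theta)=1/(1-\theta)$, the quantity

$$\frac{\exp(-t-B(\eta))}{1-\theta_F}=\kappa_F\exp(-\xi)$$

stays constant. For the same reason, the second rate in (1) stays constant. Along the move, the first rate has derivative $a(\kappa_F-1)\le0$ with respect to $\xi$ when $\xi<\sqrt2$, and derivative $0$ when $\xi>\sqrt2$. This proves part 1.

For part 2, note that $\xi\ge x$, so

$$q(x)\exp(-t'-B(\eta))=(1-\eta)q(x)\exp(x-\xi)\le(1-\eta)q(\xi).$$

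Hence $\phi_1\ge\phi_0$. Also, the second rate in (1) is at most $q(\xi)\kappa_F$, which is at most the first because $(q-p)(1-\kappa_F)\ge0$. The generic case is identical, and the last claim follows from $p\le q$. ∎

## 4 A Hardness Result for All Algorithms

**Theorem 4.1.** *For every $\varepsilon>0$ there are $C,\gamma,k_0>0$ such that, for all $c\in(0,1]$ and $k\ge k_0$, every $(1-(\sqrt2-1)c+\varepsilon)$-approximation algorithm on $\mathcal C(c,Ck)$ has sensitivity at least $\gamma\sqrt k$.*

The proof uses two lemmas, proved in Appendix A. The first supplies the peaks and a set $I(X)$ that contains them but is hard to follow.

**Lemma 4.2.** *For all $\delta,\rho\in(0,1)$ there are an integer $C$ and $\mu\in(0,1)$ such that the following exist for all large $k$: a set $U$ with $|U|<Ck$, a family $\mathcal F$ of subsets of $U$, and a set $I(X)\subseteq X$ for each $X\subseteq U$. They satisfy:*

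- **(P1)** *$(1-\rho)k\le|F|<k$ and $|F\cap F'|\le\rho k$ for distinct $F,F'\in\mathcal F$.*
- **(P2)** *$|(F\cap X)\setminus I(X)|\le\rho k$ for all $F\in\mathcal F$ and $X\subseteq U$.*

*If $X$ includes each element independently with probability $\mu$, then:*

- **(P3)** *$X$ contains a member of $\mathcal F$ with probability at least $1/2$.*
- **(P4)** *Suppose functions $P_j\colon2^U\to[0,1]$ $(j\in U)$ satisfy $\sum_jP_j\le k$ and $\sum_j|P_j(Y+e)-P_j(Y)|\le s$ for all $Y$ and $e$. Then $\mathbf E\sum_{j\in I(X)}P_j(X)\le\delta k+s\sqrt{Ck}$.*

The second lemma realizes the functions of Section 3 on overlapping peaks. Let $r\notin U$ be the heavy element.

**Lemma 4.3.** *For every $\delta\in(0,1/8]$ there is $\rho\in(0,\delta/2)$ such that the following holds for large $k$, whenever (P1) and (P2) hold. There are monotone submodular functions $g$ on $U$ and $g_X$ on $X+r$, for each $X\subseteq U$, such that $g(\emptyset)=0$, $g_X$ agrees with $g$ on subsets of $X$, and:*

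- **(G1)** *$g(e)\le(1-a+\delta)/k$ for $e\in U$, and $g_X(r)\le a+\delta$.*
- **(G2)** *$g_X(F+r)\ge1-2\delta$ if $F\in\mathcal F$ and $F\subseteq X$.*
- **(G3)** *$g_X(S+r)\le2-\sqrt2+\delta$ if $S\subseteq X\setminus I(X)$ and $|S|\le k$.*

*Proof of Theorem 4.1.* Write $\alpha=1-(\sqrt2-1)c$. We may assume $\alpha+\varepsilon\le1$. Take $\delta=\varepsilon/8$, then $\rho$ from Lemma 4.3, and then the family from Lemma 4.2.

Let $\ell$ be the modular function with $\ell(e)=(1-a+\delta)/k$ for $e\in U$ and $\ell(r)=a+\delta$. Set

$$f_X=c\,g_X+(1-c)\ell.$$

By (G1), every singleton value of $f_X$ is at most that of $\ell$. Every marginal is at least $1-c$ times that of $\ell$, so $f_X\in\mathcal C(c,Ck)$.

Let $\mathcal A$ have ratio $\alpha+\varepsilon$ and sensitivity $s$, and suppose that $X$ contains a peak $F$. Then $\ell(F+r)\ge1$, so (G2) gives $\mathrm{OPT}\ge1-2\delta$. On the other hand, (G1) and (G3) show that every feasible set $S$ satisfies

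$$
f_X(S)\le c\Big(2-\sqrt2+\delta+\frac{|S\cap I(X)|}k\Big)+(1-c)(1+2\delta)\le\alpha+2\delta+\frac{|S\cap I(X)|}k.
$$

Therefore $\mathbf E|\mathcal A(f_X)\cap I(X)|\ge(\varepsilon-4\delta)k=4\delta k$.

Now let $P_j(X)=\Pr[j\in\mathcal A(f_X^{\setminus r})]$. Deleting $r$ shows that $\sum_{j\in I(X)}P_j(X)\ge4\delta k-s$ whenever $X$ contains a peak. All the functions $f_X^{\setminus r}$ are restrictions of the single function $cg+(1-c)\ell$ on $U$, so the $P_j$ satisfy the hypotheses of (P4). Combining (P3) and (P4),

$$\tfrac12(4\delta k-s)\le\delta k+s\sqrt{Ck}.$$

Hence $s\ge\delta k/(1+\sqrt{Ck})$. ∎

## 5 Matching Upper Bounds

**Theorem 5.1.** *Let $c\in[0,1]$, $\varepsilon\in(0,1)$, and let $C\ge1$ be an integer. On $\mathcal C(c,Ck)$ there are:*

1. *a $(1-(\sqrt2-1)c-\varepsilon)$-approximation algorithm with sensitivity $O(1)$;*
2. *a $(1-c/\mathrm e-\varepsilon)$-approximation algorithm with sensitivity $O(\sqrt k)$.*

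*The algorithms are given $c,\varepsilon,C,k$, and the hidden constants depend only on $C$ and $\varepsilon$.*

For $k<16/\varepsilon^2$ we output an optimal set. Otherwise we pad the ground set $E$ with dummy elements of value zero until $n=|E|=Ck$, and remove the dummies from the final output. Our procedures do not use element labels. Thus deleting $e^*$ amounts to replacing $f$ by $f'(S)=f(S-e^*)$, at a cost of at most $1$ in sensitivity. Primes mark quantities computed from $f'$. Set

$$\nu=\frac\varepsilon{8C},\qquad b=\frac{\varepsilon\nu k}8,\qquad\zeta=\frac{\varepsilon b}{12Ck}.$$

### 5.1 A Stable Normalization

Write $f=u+\ell$, where $\ell$ is modular with $\ell(e)=(1-c)f(e)$. Then $u$ is monotone submodular and $u\le cf$. For $\lambda\ge0$ let

$$u_\lambda(S)=\min_{Y\subseteq S}\big(\lambda u(Y)+|S\setminus Y|\big).$$

Define $\ell_\lambda$ in the same way. It is modular, with weights $\min\{1,\lambda\ell(e)\}$.

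Let $\bar\lambda$ be the least $\lambda$ with $u_\lambda(E)+\ell_\lambda(E)=b$, and put $\bar u=u_{\bar\lambda}$ and $\bar\ell=\ell_{\bar\lambda}$. If there is no such $\lambda$, set $\bar\lambda=\infty$ and use the limit functions. These are attained for large $\lambda$, and they count the elements of positive $u$-value and of positive $\ell$-value.

**Lemma 5.2.**

1. *$u_\lambda$ is monotone submodular, $u_\lambda\le\lambda u$, and $\min\{1,\lambda u(e\mid S)\}\le u_\lambda(e\mid S)\le1$.*
2. *Each of $\bar u-\bar u'$ and $\bar\ell-\bar\ell'$ is a difference of two monotone set functions with values in $[0,3]$.*

*Proof.* The upper bounds are immediate. For the lower bound, let $e\notin S$ and let $Y$ attain the minimum for $S+e$. If $e\notin Y$, the marginal is $1$. Otherwise, using $Y-e$ for $S$ shows that it is at least $\lambda u(e\mid Y-e)\ge\lambda u(e\mid S)$.

Let $\lambda\le\lambda'$, and let $Y,Y'$ attain $u_\lambda(S)$ and $u_{\lambda'}(S')$. Monotonicity and submodularity give $\lambda u(Y\cup Y')+\lambda'u(Y\cap Y')\le\lambda u(Y)+\lambda'u(Y')$. Hence

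$$u_\lambda(S\cup S')+u_{\lambda'}(S\cap S')\le u_\lambda(S)+u_{\lambda'}(S').$$

Taking $\lambda=\lambda'$ proves submodularity. Taking $S\subseteq S'$ shows that $u_{\lambda'}-u_\lambda$ is monotone.

Since $\bar\lambda'\ge\bar\lambda$, the function $S\mapsto\bar u'(S)-\bar u(S-e^*)$ is monotone and vanishes at $\emptyset$. The same holds for $\ell$. At $S=E$ these two functions sum to at most $b-(b-2)=2$ if $\bar\lambda<\infty$, and to $0$ otherwise. Finally,

$$\bar u(S)-\bar u(S-e^*)=\mathbf1[e^*\in S]-\mathbf1[e^*\in S]\big(1-\bar u(e^*\mid S-e^*)\big)$$

is a difference of monotone functions with values in $[0,1]$, and likewise for $\ell$. ∎

### 5.2 Reduction to a Fractional Problem

Let $S_x$ include each element $e$ independently with probability $x_e$, and let $Z_x$ do so with probability $1-\exp(-x_e)$. For every set function $\psi$, we have $\partial_e\mathbf E\psi(Z_x)=\mathbf E\psi(e\mid Z_x)$. Suppose $\psi$ is nondecreasing or nonincreasing with range of length $M$, and $x\ge\theta\mathbf1$ for some $\theta>0$. Integrating along the ray through $x$ gives

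$$
\int_0^\infty\sum_e\mathbf E\,|\psi(e\mid Z_{tx})|\,dt\le M/\theta.\tag{2}
$$

**Lemma 5.3.** *Let $\beta\in[0,1]$. Suppose a procedure produces a random $x\in[0,1]^E$ with $|x|\le k$ such that, for every future $v$ of $\bar u$ and every feasible set $O$,*

$$
\mathbf E[v(S_x)+\bar\ell(S_x)]\ge\beta v(O)+\bar\ell(O)-3\zeta k.\tag{3}
$$

*Suppose also that $\mathbf E\|x-x'\|_1\le s$ under some coupling, for every deletion. Then there is a $(1-(1-\beta)c-3\varepsilon/4)$-approximation algorithm with sensitivity $2s+O(1)$.*

*Proof.* Let $\varphi=\bar u+\bar\ell$. Independently of $x$ and $S_x$, draw $t$ uniformly from $[0,\nu]$ and let $R_0=Z_{t\mathbf1}$. Form $R$ by adding each element $e$ to $R_0$ with probability $\min\{1,\varphi(e\mid R_0)\}$. Output $S_x\cup R$, keeping only its first $k$ elements in a uniformly random order of $E$.

*Sensitivity.* Use the same $R_0$ and the same order in both runs. By Lemma 5.2 and (2), we can couple $R$ and $R'$ so that $\mathbf E|R\triangle R'|\le12/\nu$. We can also couple the roundings so that $\mathbf E|S_x\triangle S_{x'}|\le s$. Keeping the first $k$ elements at most doubles symmetric differences.

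*Loss from trimming.* By (2), $\mathbf E|R|\le\nu n+b/\nu=\varepsilon k/4$. Also $\mathbf E(|S_x|-k)_+\le\sqrt k\le\varepsilon k/4$. A random $k$-subset of a larger set $Y$ has expected value at least $kf(Y)/|Y|$. Hence $f(Y)\le|Y|\,\mathrm{OPT}/k$, and trimming $Y$ loses at most $(|Y|-k)\mathrm{OPT}/k$. The expected loss is thus at most $\varepsilon\,\mathrm{OPT}/2$.

*Value before trimming.* If $\bar\lambda=\infty$, then $R$ contains every element of positive value, and we are done. Otherwise, every $e\notin R$ has $\varphi(e\mid R_0)<1$, and so $\bar\lambda u(e\mid R)<1$ and $\bar\lambda\ell(e)<1$.

By Lemma 5.2, $v(S)=\bar\lambda\,\mathbf E_Ru(S\cup R)$ is then a future of $\bar u$. Moreover, the nonnegative modular function $\bar\lambda\ell-\bar\ell$ is supported on $R$, so

$$\bar\lambda\ell(S\cup R)\ge\bar\ell(S)+\bar\lambda\ell(O)-\bar\ell(O).$$

Applying (3) to an optimal set $O$ gives

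$$\mathbf Ef(S_x\cup R)\ge\beta u(O)+\ell(O)-3\zeta k/\bar\lambda.$$

The first two terms sum to at least $(1-(1-\beta)c)\mathrm{OPT}$. Since $b\le\bar\lambda f(E)\le\bar\lambda C\,\mathrm{OPT}$, we have $3\zeta k/\bar\lambda\le\varepsilon\,\mathrm{OPT}/4$. ∎

*Proof of Theorem 5.1.* Appendix B gives a procedure with $\beta=2-\sqrt2$ and $s=O(1)$. Appendix C gives one with $\beta=1-1/\mathrm e-\varepsilon/4$ and $s=O(\sqrt k)$. Apply Lemma 5.3 to each. ∎

## 6 Conclusion

When $n\le Ck$ for a sufficiently large constant $C$, the optimal sensitivity jumps from constant to $\Theta(\sqrt k)$ at ratio $1-(\sqrt2-1)c$, and stays there for all ratios below $1-c/\mathrm e$. Our upper bounds do not cover unbounded $n/k$, and we have not determined the behavior at the transition point itself.

The constant $C$ in Theorem 4.1 is obtained by repeated exponentiation. It would be interesting to find the true dependence on $\varepsilon$. It is also natural to ask whether a square-root barrier appears for coverage functions, which behave differently in the consistent setting [4, 8].

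## Appendix A: Proofs for the Hardness Result

### A.1 Lemma 4.2

Set

$$L=\lceil4/\rho\rceil,\quad m=\lfloor(k-1)/L\rfloor,\quad\mu=\rho/8,\quad\tau=L/\delta,\quad N=\lceil(8/\mu)^k\rceil.$$

Note that $N=\exp(O(m))$. The set $U$ is a disjoint union of *levels* $U_1,\dots,U_L$ with $|U_i|=C_im$, and $C=\sum_iC_i$. We choose the integers $C_i$ and thresholds $\omega_i\ge2$ in the order $C_1,\omega_1,C_2,\omega_2,\dots$. Each is sufficiently large in terms of $\delta$, $\rho$ and the earlier choices, and none depends on $k$.

Each $j\in U_i$ receives a vector $h_j$ of signs $\pm1$, indexed by the elements of the lower levels. For $l<i$ define

$$
Y_{j,l}(X)=\frac1{\sqrt{|U_l|}}\sum_{e\in U_l}h_{je}\big(\mathbf1[e\in X]-\mu\big),\qquad I(X)=\{j\in X:Y_{j,l}(X)\ge\tau\text{ for some }l\}.
$$

**Property (P4).** This holds for any choice of signs. Let $\psi_j=\tau^{-1}\sum_l|Y_{j,l}|$, so that $\psi_j\ge\mathbf1[j\in I(X)]$. Each $Y_{j,l}$ has mean $0$ and variance at most $1$, so $\mathbf E\psi_j\le L/\tau=\delta$.

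Write $D_e\psi(X)=\psi(X+e)-\psi(X-e)$. For $e\in U_l$ we have $|D_e\psi_j|\le1/(\tau\sqrt{|U_l|})$. Reveal $X$ one element at a time. The covariance of $P_j$ and $\psi_j$ is the sum of the expected products of their martingale differences, and so

$$\mathrm{Cov}(P_j,\psi_j)\le\sum_e\|D_e\psi_j\|_\infty\,\mathbf E|D_eP_j|.$$

Summing over $j$ gives

$$\mathbf E\sum_jP_j\psi_j\le\delta k+\frac s\tau\sum_l\sqrt{|U_l|}\le\delta k+s\sqrt{Ck}.$$

**Choosing the signs.** A *prefix* for level $i$ is a tuple $(F_1,\dots,F_{i-1})$ of $m$-subsets $F_l\subseteq U_l$. Call $j\in U_i$ *eligible* for the prefix if $\langle h_j,\mathbf1_{F_l}\rangle\ge\omega_l\sqrt m$ for all $l<i$. For $Z\subseteq U_l$ with $|Z\cap F_l|\ge2\mu m$, call $j$ *bad* for $Z$ if $Y_{j,l}(Z)<\tau$.

Choose all signs independently and uniformly. By the central limit theorem, for large $m$ the $l$-th eligibility condition has probability at least $\exp(-\omega_l^2/2)/(4\omega_l)$.

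To bound the probability of being bad, decompose

$$\mathbf1_Z-\mu\mathbf1_{U_l}=\theta\mathbf1_{F_l}+v,\qquad\theta\ge\mu,\quad v\perp\mathbf1_{F_l},\quad\|v\|_2^2\le C_lm.$$

Take $\omega_l\ge2\tau\sqrt{C_l}/\mu$. Then an eligible bad element satisfies $\langle h_j,v\rangle\le-\mu\omega_l\sqrt m/2$. Apply the bound $\mathbf E\exp\langle h_j,w\rangle\le\exp(\|w\|_2^2/2)$ to

$$w=\frac{\omega_l}{\sqrt m}\mathbf1_{F_l}-\frac{\mu\omega_l}{2C_l\sqrt m}\,v.$$

By orthogonality and Markov's inequality, the probability that $j$ meets the $l$-th condition and is bad is at most $\exp(-\omega_l^2/2-\mu^2\omega_l^2/(8C_l))$. Different levels use independent signs, so

$$\Pr[j\text{ is bad}\mid j\text{ is eligible}]\le\varepsilon_l:=4\omega_l\exp\big(-\mu^2\omega_l^2/(8C_l)\big).$$

We can make $\varepsilon_l$ arbitrarily small by increasing $\omega_l$.

At level $i$ there are $\exp(O(m))$ prefixes and sets $Z$, with a constant that does not depend on $C_i$. By Chernoff bounds and a union bound, for large $C_i$ we can therefore fix the signs so that:

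- every prefix has at least $K_im$ eligible elements, where $K_i$ can be made arbitrarily large by increasing $C_i$;
- at most a $4\varepsilon_l$ fraction of them are bad for any one $Z\subseteq U_l$ as above.

**Choosing the peaks.** Draw $N$ peaks independently. A peak $F=F_1\cup\dots\cup F_L$ is drawn level by level, with $F_i$ a uniform $m$-subset of the elements eligible for $(F_1,\dots,F_{i-1})$. Thus $k-L\le|F|<k$. If a set $V$ contains at most a $\theta$ fraction of these eligible elements, then

$$
\Pr[|F_i\cap V|\ge\rho m/4]\le2^m\theta^{\rho m/4}.\tag{4}
$$

**Property (P1).** Apply (4) with $V=F_i'$ for another peak $F'$, and $\theta=1/K_i$. For large $K_i$, a union bound over the pairs of peaks and the levels gives (P1) with probability $1-o(1)$.

**Property (P2).** Apply (4) to the elements that are bad for $Z\subseteq U_l$. Take a union bound over the $N$ peaks, the pairs $l<i$, and the $2^{C_lm}$ sets $Z$. For small $\varepsilon_l$, with probability $1-o(1)$ no $F_i$ has $\rho m/4$ elements that are bad for any one $Z$.

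Assume this, and fix any $X$ and $F$. Let $l$ be the first level with $|F_l\cap X|\ge2\mu m=\rho m/4$, if there is one. Each earlier level contributes fewer than $\rho m/4$ elements to $(F\cap X)\setminus I(X)$. So does each later level, because its contributed elements are bad for $X\cap U_l$. Level $l$ contributes at most $m\le\rho k/4$. The total is at most $\rho k/2$, and the same bound holds if there is no such level.

**Property (P3).** For large $K_i$, a Chernoff bound and a union bound over prefixes show that, with probability $1-o(1)$, the random set $X$ contains at least a $\mu/2$ fraction of every eligible set. Fix such an $X$, and take $K_i\ge4/\mu$. A random peak then lies in $X$ with probability at least $(\mu/4)^k$, so one of the $N$ peaks does with probability $1-o(1)$.

By Markov's inequality, a $1-o(1)$ fraction of the random families satisfy (P3). Hence some family satisfies (P1), (P2) and (P3) together. ∎

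### A.2 Lemma 4.3

In this proof, constants in $O(\cdot)$ depend only on $\delta$. Choose $T\ge3$ with $q(T-1)\le\delta$, so that $\phi_0\ge1-\delta$ whenever $t\ge T$. We work on the region

$$\Omega=\{z\in[0,1/k]^X:|z|\le T+1\},$$

where a set $S$ corresponds to $\mathbf1_S/k$. Coordinates outside $X$ are taken to be zero.

Call a peak *relevant* at $z$ if $z(F)\ge\delta/2$, and *active* if $z(F)\ge\delta$. Let $M=\lceil2(T+2)/\delta\rceil$ and take $\rho\le M^{-2}$. Fewer than $M$ peaks are relevant, since otherwise (P1) would give $|z|\ge M\delta/2-M^2\rho/2>T+1$.

**Discounting overlaps.** Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $[0,\delta/2]$ and $1$ on $[\delta,\infty)$. Let $J_0=X$ and $J_1=I(X)$. For $i\in\{0,1\}$ define

$$
\pi_{e,F}(z)=\prod_{F'\ne F,\ F'\ni e}\big(1-\sigma(z(F'))\big),\qquad y^i_F(z)=\sum_{e\in F\cap J_i}z_e\,\pi_{e,F}(z).
$$

For each $e$, at most one active peak $F\ni e$ has $\pi_{e,F}>0$. Set

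$$G_0(z)=\phi_0\big(|z|,y^0(z)\big),\qquad G_1(z)=\phi_1\big(z(X\setminus J_1),z(J_1),y^1(z)\big).$$

Near any point, only the peaks active at that point affect these values. So the Lipschitz constants from Lemma 3.1 are $O(1)$. The formula for $G_0$ does not involve $X$ or $I(X)$.

Each $\pi_{e,F}$ is nonincreasing in $z$. Its first and second derivatives are $O(1)$, and they vanish unless $e$ lies in another relevant peak. Such elements of $F$ have total mass at most $M\rho$. The product rule therefore gives

$$
\partial_ey^i_F=\mathbf1[e\in F\cap J_i]\,\pi_{e,F}+O(\rho),\qquad\partial_{e'}\partial_ey^i_F\le O(\rho).\tag{5}
$$

In the second bound, the terms that are not $O(\rho)$ are first derivatives of some $\pi$, and these are nonpositive.

**Approximate monotonicity and submodularity.** Let $\Delta_e$ be the generic rate of $\phi_i$ if $e\in J_i$, and the outside rate otherwise. Then

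$$
\partial_eG_i=\Delta_e+\sum_{F\text{ active}}\frac{\partial\phi_i}{\partial y_F}\,\partial_ey^i_F.\tag{6}
$$

By (5), this is a convex combination of at most two rates, plus $O(1)$ bounded Lipschitz functions with coefficients $O(\rho)$. In particular, $\partial_eG_i\ge-O(\rho)$.

Now increase a coordinate $z_{e'}$. The expression (6) changes in two ways.

- The coefficients $\partial_ey^i_F$ change. This contributes at most $O(\rho)$ to the upper derivative, by (5) and $0\le\partial\phi_i/\partial y_F\le O(1)$.
- The arguments of $\phi_i$ change. By (5), their velocity, ignoring inactive peaks, is within $O(\rho)$ of a convex combination of moves. Rates are Lipschitz and do not increase under moves, so with the coefficients held fixed this also contributes at most $O(\rho)$.

Thus $\partial_eG_i$ increases at speed at most $O(\rho)$ along every coordinate.

**Comparing $G_0$ and $G_1$.** Each element contributes to at most one active peak, so $\eta(y^1)\le z(J_1)$. Hence Lemma 3.1(2) applies with $y=y^1$. By (P2), $|y^0_F-y^1_F|\le\rho$ for every $F$.

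For $e\in J_1$, the convex combinations in (6) have the same weights for $G_0$ and $G_1$. For $e\notin J_1$, the outside rate is at most the generic rate, which is at most every $F$-rate. It follows that

$$G_1-G_0\ge-O(\rho),\qquad\partial_e(G_1-G_0)\le O(\rho).$$

**Removing the errors.** Let $\varepsilon_1=O(\rho)$ bound all four errors above. Take $\rho<\delta/2$ so small that $\varepsilon_1(T+3)^2\le\delta$, and define

$$
H_i(z)=G_i(z)+\varepsilon_1\Big((T+3)|z|-\tfrac12|z|^2+i\,(T+2-|z|)\Big).
$$

The term in parentheses has slope at least $1$ and second derivative $-1$ as a function of $|z|$. So on $\Omega$ both $H_i$ are nondecreasing with nonincreasing gradients. Moreover, $H_1-H_0$ is nonnegative and nonincreasing, and $G_i\le H_i\le G_i+\delta$.

For $S\subseteq X$ with $|S|\le(T+1)k$, set

$$g_X(S)=\min\{1-\delta,H_0(\mathbf1_S/k)\},\qquad g_X(S+r)=\min\{1-\delta,H_1(\mathbf1_S/k)\}.$$

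For larger $S$, set both values to $1-\delta$.

It suffices to check monotonicity and submodularity on a set and its extensions by at most two elements. If the set has at least $Tk$ elements of $X$, all the values equal $1-\delta$. Otherwise all the corresponding points lie in $\Omega$. The inequalities then follow from the properties of $H_0$ and $H_1$, because truncation preserves monotone submodularity. Let $g$ be the restriction of $g_U$ to $U$. Then $g(\emptyset)=0$, and every $g_X$ agrees with $g$ on subsets of $X$.

**The values.** For large $k$, no peak is active at a singleton. So (G1) follows from $\phi_0(1/k,0)\le q(0)/k$ and $\phi_1(0,0,0)=a$.

At $z=\mathbf1_F/k$ with $F\subseteq X$, no other peak is relevant. Hence $y^1_F=t'\ge1-2\rho$ and $\eta=t'-\delta$. This gives $1-G_1\le1-\eta\le2\delta$, proving (G2).

In the setting of (G3), we have $t'=0$ and $y^1=0$, so $G_1\le1-q(1)=2-\sqrt2$. ∎

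## Appendix B: The Procedure with Constant Sensitivity

Let $\Phi(x)=\mathbf E\bar u(Z_x)$, and identify $\bar\ell$ with its weight vector. Define

$$\mathbf p(x)=\bar\ell+\frac1{1+\sqrt2}\int_0^{\sqrt2}\nabla\Phi(tx)\,dt\ \in[0,2]^E.$$

**The certificate.** Fix $x\in[0,1]^E$ and a future $v$ of $\bar u$. The function $V(t)=\mathbf Ev(Z_{tx})$ is concave, by monotonicity and submodularity. Since $v$ is a future,

$$v(O)\le V(t)+\langle\nabla\Phi(tx),\mathbf1_O\rangle,\qquad\int_0^{\sqrt2}\langle\nabla\Phi(tx),x\rangle\,dt=\Phi(\sqrt2x)\le V(\sqrt2).$$

Lebesgue measure on $[0,\sqrt2]$ together with a unit atom at $\sqrt2$ has mass $1+\sqrt2$ and mean $1$. Jensen's inequality therefore gives

$$\int_0^{\sqrt2}V(t)\,dt+V(\sqrt2)\le(1+\sqrt2)V(1).$$

Combining these with $V(1)\le\mathbf Ev(S_x)$, we obtain

$$
\mathbf E[v(S_x)+\bar\ell(S_x)]\ge(2-\sqrt2)v(O)+\bar\ell(O)-\langle\mathbf p(x),\mathbf1_O-x\rangle.\tag{7}
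$$

**The procedure.** Let $\mathcal K=\{x\in[\zeta/C,1]^E:|x|\le k\}$, let $\Pi$ be Euclidean projection onto $\mathcal K$, and let $T=\lceil(3C/\zeta)^2\rceil$. Put

$$x_0=(\zeta/C)\mathbf1,\qquad x_{t+1}=\Pi\big(x_t+\mathbf p(x_t)/\sqrt T\big).$$

Return $x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

**Approximation.** The point $x^*=(1-\zeta)\mathbf1_O+(\zeta/C)\mathbf1$ lies in $\mathcal K$, and $\langle\mathbf p(x_t),\mathbf1_O-x^*\rangle\le2\zeta k$. Projection does not increase Euclidean distances, so

$$\|x_{t+1}-x^*\|_2^2\le\|x_t-x^*\|_2^2-\frac2{\sqrt T}\langle\mathbf p(x_t),x^*-x_t\rangle+\frac{4n}T.$$

Summing over $t$ shows that the average of $\langle\mathbf p(x_t),x^*-x_t\rangle$ is at most $3n/\sqrt T\le\zeta k$. Together with (7), this proves (3) for $\beta=2-\sqrt2$.

**Stability.** We use three bounds.

First, Lemma 5.2(2) and (2) give $\|\mathbf p(x)-\mathbf p'(x)\|_1=O(C/\zeta)$ for $x\in\mathcal K$.

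Second, $\partial_e\Phi(x)=\mathbf E\psi(Z_x)$ for the nonincreasing function $\psi(S)=\bar u(e\mid S)$, which has values in $[0,1]$. Thus (2) gives $\|\partial_e\mathbf p(x)\|_1\le C/\zeta$ on $\mathcal K$. So $\mathbf p$ is $(C/\zeta)$-Lipschitz on $\mathcal K$ in the $\ell_1$ norm.

Third, $\Pi$ is $2$-Lipschitz in the $\ell_1$ norm. Indeed, $\Pi(z)$ clips $z-\theta\mathbf1$ to $[\zeta/C,1]^E$, where $\theta\ge0$ is the least shift that makes the sum at most $k$. Suppose $z,z'$ have shifts $\theta\le\theta'$, and let $y$ be the clipping of $z'-\theta\mathbf1$. Then $\|\Pi(z)-y\|_1\le\|z-z'\|_1$. If $\theta=\theta'$, then $y=\Pi(z')$. If $\theta<\theta'$, then

$$\|y-\Pi(z')\|_1=|y|-k\le|y|-|\Pi(z)|\le\|z-z'\|_1.$$

Since $T$ and $\zeta$ depend only on $C$ and $\varepsilon$, induction gives $\|x_t-x_t'\|_1=O(1)$ for all $t<T$. ∎

## Appendix C: The Procedure with Square-Root Sensitivity

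Here we ignore the dummy elements, and $X,Y$ range over subsets of the input ground set. Vectors are extended by zero.

**Lemma C.1.** *Let $\sigma(X,A)$ be a score, determined by $f$ on subsets of $X$, for each $A\subseteq X$ with $|A|\le k$. Suppose that for all $Y\subseteq X$,*

$$|\sigma(X,A)-\sigma(Y,A\cap Y)|\le\zeta k+K|X\setminus Y|.$$

*Then for each $X$ there is a distribution on such sets $A$ with expected score at least $\max_A\sigma(X,A)-3\zeta k$. Its vector $y(X)$ of inclusion probabilities is determined by $f$ on subsets of $X$, and*

$$\|y(X)-y(Y)\|_1\le\sqrt{2Kn|X\setminus Y|/\zeta}\qquad(Y\subseteq X).$$

*Proof.* We first make the scores Lipschitz, as in [2]. Let $\hat\sigma(\emptyset,\emptyset)=\sigma(\emptyset,\emptyset)$. Recursively, let $\hat\sigma(X,A)$ be the number nearest to $\sigma(X,A)$ that is within $K$ of $\hat\sigma(X-e,A-e)$ for every $e\in X$. Such a number exists, because any two of these values are within $K$ of the value obtained by deleting both elements.

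If $\hat\sigma(X,A)>\sigma(X,A)$, then $\hat\sigma(X,A)=\hat\sigma(X-e,A-e)-K$ for some $e$. Repeating this step leads to a set $Y$ with $\hat\sigma(Y,A\cap Y)\le\sigma(Y,A\cap Y)$. Hence

$$\hat\sigma(X,A)\le\sigma(Y,A\cap Y)-K|X\setminus Y|\le\sigma(X,A)+\zeta k.$$

By symmetry, $|\hat\sigma-\sigma|\le\zeta k$.

Choose a distribution $\mathcal D_X$ maximizing

$$J_X(\mathcal D)=\mathbf E_{A\sim\mathcal D}\,\hat\sigma(X,A)-\zeta\|y_{\mathcal D}\|_2^2,$$

where $y_{\mathcal D}$ is the vector of inclusion probabilities. The maximizing vector $y(X)$ is unique. Since $\|y_{\mathcal D}\|_2^2\le k$, the bound on the expected score follows.

Let $d=|X\setminus Y|$. Intersecting a sample of $\mathcal D_X$ with $Y$ shows that $J_Y(\mathcal D_Y)\ge J_X(\mathcal D_X)-Kd$. Also $J_X(\mathcal D_Y)\ge J_Y(\mathcal D_Y)-Kd$. Strong concavity at the maximizer now gives

$$\zeta\|y(X)-y(Y)\|_2^2\le J_X(\mathcal D_X)-J_X(\mathcal D_Y)\le2Kd.$$

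Cauchy–Schwarz completes the proof. ∎

**The procedure.** For a set function $\psi$, write $\psi(x)=\mathbf E\psi(S_x)$ and $\psi(A\mid x)=\mathbf E\psi(A\mid S_x)$. Let $\bar u^X,\bar\ell^X$ be the normalized functions computed from $S\mapsto f(S\cap X)$. Set $T=\lceil4/\varepsilon\rceil$, $\kappa=1/(T+1)$ and $\omega_t=(1-\kappa)^{T-t}$.

Start from $x_0(X)=0$. For $t=0,\dots,T-1$, obtain $y_t(X)$ from Lemma C.1 with the scores

$$\sigma_t(X,A)=\omega_t\,\bar u^X(A\mid x_t(X))+\bar\ell^X(A),$$

and put $x_{t+1}(X)=x_t(X)+y_t(X)/T$. Return $x_T$ for the whole input.

**Stability.** Suppose $\|x_t(X)-x_t(Y)\|_1\le\sqrt{\Gamma_tkd}$ for all $Y\subseteq X$, where $d=|X\setminus Y|$. This holds for $t=0$ with $\Gamma_0=0$.

By Lemma 5.2, passing from $X$ to $Y$ changes each normalized function by at most $3d$ pointwise. Also, $\bar u^Y(A\mid x)$ is $1$-Lipschitz in $x$ in the $\ell_1$ norm. The scores therefore differ by at most

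$$9d+\sqrt{\Gamma_tkd}\le\zeta k+K_td,\qquad K_t=9+\Gamma_t/(4\zeta).$$

So Lemma C.1 applies with $K=K_t$, and we may take $\Gamma_{t+1}=2CK_t/\zeta\ge\Gamma_t$. The final constant $\Gamma_T$ depends only on $C$ and $\varepsilon$. Hence one deletion changes $x_T$ by $O(\sqrt k)$.

**Approximation.** Let $A$ be the random set with inclusion probabilities $y_t$. For monotone submodular $\psi$ and $0\le\theta\le1/T$,

$$\frac d{d\theta}\psi(x_t+\theta y_t)\ge\mathbf E_A\psi(A\mid x_t+\theta y_t)\ge\psi(x_t)+\mathbf E_A\psi(A\mid x_t)-\psi(x_t+\theta y_t).$$

Integrating, and using $1-\exp(-1/T)\ge\kappa$, gives $\psi(x_{t+1})\ge\psi(x_t)+\kappa\,\mathbf E_A\psi(A\mid x_t)$.

Fix a future $v$ of $\bar u$. Put $\Phi_t=\bar u(x_t)$, $V_t=v(x_t)$ and $m_t=\mathbf E_A\bar u(A\mid x_t)$. Since $v\ge\bar u$,

$$\Phi_{t+1}\ge\Phi_t+\kappa m_t,\qquad V_{t+1}\ge V_t+\kappa(\Phi_t+m_t-V_t).$$

Let $H_t=(1-t/T)\Phi_t+(t/T)V_t$. Using $T\kappa=1-\kappa$, these two inequalities combine to give

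$$H_{t+1}\ge(1-\kappa)H_t+\kappa(V_t+m_t).$$

As $H_0=0$ and $H_T=V_T$, we obtain $V_T\ge\frac1T\sum_t\omega_t(V_t+m_t)$. The score guarantee of Lemma C.1 now yields

$$V_T+\bar\ell(x_T)\ge\frac1T\sum_t\omega_t\big(V_t+\bar u(O\mid x_t)\big)+\bar\ell(O)-3\zeta k.$$

Because $v$ is a future, $V_t+\bar u(O\mid x_t)\ge v(O)$. Finally,

$$\frac1T\sum_t\omega_t=1-(1+1/T)^{-T}\ge1-1/\mathrm e-1/T.$$

This proves (3) for $\beta=1-1/\mathrm e-\varepsilon/4$. ∎
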